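# A Slaman–Wehner Theorem and the Range of the Oracle Measure in the Branch Learning Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the branch learning model a control problem is a recursive tree, and a controller is a program for one of its infinite branches. Ott and Stephan measure the difficulty of a class of such problems by the oracles with which it can be learned. We study which values this measure takes for weak BC-learning, where almost all guesses have to be correct controllers.

We construct a uniformly recursive class which no recursive machine learns, but which is learnable with *every* nonrecursive oracle. More generally, a set of low$_2$ oracles is the exact set of oracles failing on some class iff it is closed downwards in the order of the inference degrees. We determine this order whenever the weaker oracle, or the jump of the stronger one, is recursive in $\emptyset''$. The non-low$_n$ oracles are the successful oracles of some class exactly for $n\le 2$. For finite, online, EX- and BC-style learning and for synthesis nothing of this kind occurs: a class which is solvable with a nonmeager set of oracles is solvable without an oracle.

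## 1 Introduction

The branch learning model is due to Kummer and Ott [11]. A machine inspects a recursive tree and has to come up with a program for an infinite branch. This task is equivalent to learning a winning strategy in a closed recursive game, and so it models the learning of a controller which keeps a process safe. In contrast to function learning there may be many different correct solutions. The criterion which exploits this is *weak BC-learning*: almost every guess must be a correct controller, but the learner need never settle on one.

Ott and Stephan [14] proposed to measure the difficulty of such problems, and the gap between learning and synthesis, by the Turing degrees of the oracles which a machine needs. The gaps they found are large. They are bridged, if at all, by the halting problem and its jumps, by the high oracles, or by the oracles which BC-learn all recursive functions. They also proved that each nonrecursive oracle $A$ helps on some weak BC-learning problem, which is built from $A$. How small can a nonzero difficulty be? And which sets of oracles occur at all as the measure of a class?

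We call the set of oracles with which a class is weakly BC-learnable its *spectrum*. Our first result is that the nonrecursive sets form a spectrum (Theorem 3.4). So one effectively given family of control problems defeats every algorithm, while any nonrecursive information whatsoever suffices to learn it. Its difficulty is positive but lies below every nonzero Turing degree. There is also such a class for which controllers can be synthesized without an oracle (Theorem 3.6). Thus the gap between synthesis and learning can be equally small.

We then classify all spectra which contain the non-low$_2$ oracles (Theorem 5.2). A spectrum is obviously closed upwards in the order which compares oracles by their learning power, and this turns out to be the only restriction. In [14] this order was determined for the case that the weaker oracle is recursive in $\emptyset'$. There it is Turing reducibility, except that the high oracles collapse to one degree. We characterize it one jump higher, where it is properly coarser (Theorem 4.5). In particular we find, for each low$_2$ or $\emptyset'$-recursive oracle, all oracles which it can replace. The order on arbitrary pairs of oracles remains open.

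These results are sharp in three respects. They fail for all other criteria of [14]. The bound low$_2$ cannot be raised to low$_3$. Finally, two fixed machines suffice for all successful oracles in Theorem 5.2, whereas one machine in general does not.

In function learning no such class exists, since the 1-generic sets below $\emptyset'$ are useless as oracles for EX and BC [5, 12, 17]. The closest relative of our result is in computable structure theory. Slaman [16] and Wehner [18] constructed structures which have an $A$-recursive copy iff $A$ is nonrecursive. Later Kalimullin realized the complement of the lower cone of any low or r.e. degree ([10]; see also [1, 7]), and Goncharov et al. [6] realized the non-low$_n$ degrees for every $n$. Like Wehner, we play initial segments of the oracle against a diagonalization by the Recursion Theorem. But learning spectra obey other laws. The lower cone of a non-low r.e. degree is never the complement of one, and neither are the low$_3$ degrees. On the other hand there are continuum many co-countable learning spectra, while structures have only countably many co-countable degree spectra [7].

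## 2 Notation and Definitions

We follow the notation of [13, 14]. Sets of natural numbers are identified with infinite binary strings. The letters $\sigma,\tau,\nu,\rho$ denote finite binary strings, and $\preceq$ is the prefix relation. Finite strings are coded by numbers $\langle\cdot\rangle$ such that the code of a string is at least its length. $\mathit{TREE}$ is the class of recursive trees $T\subseteq\omega^*$ with an infinite recursive branch, and $T\restriction n$ is the characteristic function of $T$ on the codes below $n$.

$K$ is the halting problem, so $K'\equiv_T\emptyset''$. A set $A$ is *high* if $K'\le_T A'$, and *low$_n$* if $A^{(n)}\equiv_T\emptyset^{(n)}$. Thus low$_0$ means recursive and low$_1$ means low. The $\Sigma_2$ sets are the sets r.e. in $K$, and the $\Pi_3$ sets are the complements of the sets r.e. in $K'$. A set $G$ is *$n$-generic* if for every $\Sigma_n$ set $V$ of binary strings some prefix of $G$ is in $V$ or has no extension in $V$.

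**Definition 2.1 ([11, 14]).** A *learner* is an oracle machine $M$ which halts for all oracles and inputs. Its *guesses* on $T$ with oracle $A$ are the values $M^A(T\restriction n)\in\omega\cup\{?\}$. A guess is *correct* if it is a program for an infinite branch of $T$. A class $\mathcal C\subseteq \mathit{TREE}$ belongs to $\mathit{Crit}[A]$ if some $M^A$ satisfies the respective condition on all $T\in\mathcal C$:

- $\mathit{BranchFin}$: the guesses are $?\ldots?\,eee\ldots$ with $e$ correct.
- $\mathit{BranchEx}$: the guesses converge to a correct one.
- $\mathit{BranchBC}$: almost all guesses compute one and the same infinite branch of $T$.
- $\mathit{BranchWBC}$: almost all guesses are correct.
- $\mathit{BranchOnl}$: the outputs other than $?$ form an infinite recursive branch of $T$.

Furthermore, $\mathcal C\in \mathit{Uni}[A]$ if a partial $A$-recursive function maps every program of a tree in $\mathcal C$ to a correct guess for this tree. For $\mathit{TUni}[A]$ the function must be total. These two criteria model synthesis. The oracle $\emptyset$ is omitted.

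We abbreviate $\mathit{BranchWBC}$ by $\mathit{WBC}$, and "learning" means weak BC-learning unless we say otherwise. A procedure which is total only for the intended oracle is turned into a learner by running it for $s$ steps in stage $s$ and repeating its latest guess.

**Definition 2.2.** The *spectrum* of $\mathcal C\subseteq\mathit{TREE}$ is $\{A:\mathcal C\in \mathit{WBC}[A]\}$. Its complement is denoted by $\mathit{Fail}(\mathcal C)$.

**Definition 2.3.** A pair $(\sigma,n)$ is an *error* of $M$ on $T$ if the computation $M^{\sigma0^\omega}(T\restriction n)$ asks no oracle question beyond $\sigma$ and its result is not correct.

A program is incorrect iff it is partial or computes a string outside $T$. Hence the errors are r.e. in $K\oplus T$, uniformly in $T$.

**Fact 2.4 ([14, Theorems 7.2 and 8.2, Fact 5.2]).**

1. $\mathit{TREE}\in \mathit{WBC}[B]$ iff $B$ is high.
2. For every $\mathcal C\subseteq\mathit{TREE}$ there is a class of binary trees which belongs to exactly the same classes $\mathit{Crit}[A]$.
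3. $\mathit{TUni}=\mathit{Uni}$.

By (2), all spectra constructed below are also spectra of classes of binary trees. We further use the following standard results (see [4, 9]).

**Fact 2.5.**

1. For each $n\geq1$ there is an $n$-generic set recursive in $\emptyset^{(n)}$, and every such set is low$_n$.
2. Every 2-generic set is Turing incomparable with $K$.
3. Every set which is r.e. in $K$ and strictly above $K$ computes a 2-generic set.
4. There are infinitely many pairwise Turing incomparable low sets.

Item (3) is the relativization to $K$ of the fact that every nonrecursive r.e. set computes a 1-generic set.

## 3 Learning with Every Nonrecursive Oracle

Let $U_u$ be the set of binary strings in $W_u^K$. We use trees which ask the learner to name a string outside $U_u$. As in [14], a $\Pi_2$ statement is coded by a branch which lists its witnesses.

**Definition 3.1.** Fix a recursive predicate $R$ such that $\sigma\notin U_u$ iff $R(u,\sigma,t)$ holds for infinitely many $t$. The tree $T_u$ consists of the empty string, the string $u$, and all strings
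$$u\,\langle\sigma\rangle\,t_1\ldots t_k\qquad(k\ge0,\quad t_1<\dots<t_k,\quad R(u,\sigma,t_i)\text{ for all }i).$$
Let $U$ and $H$ be sets of binary strings.

- $U$ *catches* a set $A$ if it contains infinitely many prefixes of $A$.
- $U$ *converges to* a set $Y$ if for every $k$ almost all members of $U$ extend $Y\restriction k$. This includes the case that $U$ is finite.
- $H$ *escapes* $U$ if $H\cap U$ is finite and $H\not\subseteq U$.

A set which converges to $Y$ catches no set other than $Y$.

The trees $T_u$ are uniformly recursive. Let $b(u,\sigma)$ be a program which outputs $u$, $\langle\sigma\rangle$ and then all $t$ with $R(u,\sigma,t)$ in increasing order. It is correct for $T_u$ iff $\sigma\notin U_u$. So $T_u\in\mathit{TREE}$ unless $U_u$ contains all strings. The *prefix learner* $P^A$ works as follows:

> *Wait until $u$ can be read from the input. From then on output $b(u,A\restriction s)$ in stage $s$.*

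**Lemma 3.2.**

1. *$P^A$ learns $T_u$ iff $U_u$ does not catch $A$.*
2. *For every learner $N$ and oracle $B$ there are uniformly $B$-r.e. sets $H_u$ such that $H_u$ escapes $U_u$ whenever $N^B$ learns $T_u$.*

*Proof.* (1) is immediate. For (2) let $H_u$ contain $\sigma$ iff $\varphi_h(1)\downarrow=\langle\sigma\rangle$ for some guess $h$ of $N^B$ on $T_u$. Each guess contributes at most one string, and each correct guess contributes a string outside $U_u$. □

So we have to build sets $U_u$ which cannot be escaped but catch very few oracles. The decisions about which strings to use need the oracle $K'$, whereas $U_u$ has to be enumerated with $K$. The next lemma controls the mistakes which this causes.

**Lemma 3.3.**

1. *From a $\Sigma_2$ set $S$ of binary strings and a $\Pi_3$ statement $Q$ one effectively obtains a $\Sigma_2$ set $(S\mid Q)\subseteq S$ which equals $S$ if $Q$ is true and is finite otherwise.*
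2. *Let a set $Y$ and finite sets $J_0,J_1,\ldots$ of binary strings be computed by given $K'$-programs, the $J_k$ by canonical indices. Assume that all members of $J_k$ extend $Y\restriction k$, and that $J_k=\emptyset$ implies $J_{k+1}=\emptyset$. Then one effectively obtains a $\Sigma_2$ set $S\supseteq\bigcup_kJ_k$ which converges to $Y$, and which is finite if some $J_k$ is empty.*

*Proof.* (1): Find a $K$-r.e. set $X$ which is infinite iff $Q$ holds. Take those $\sigma\in S$ for which $X$ has more than $|\sigma|$ elements.

(2): The Limit Lemma gives $K$-recursive approximations $Y_t$ and $J_{k,t}$. Put $\sigma$ into $S$ in stage $t$ if for some $l\le t$
$$\sigma\in J_{l,t},\qquad Y_t\restriction l\preceq\sigma,\qquad J_{0,t},\ldots,J_{l,t}\ne\emptyset .$$
Every member of every $J_k$ eventually enters $S$. Now fix $k$. Only finitely many strings enter before the approximations to $Y\restriction k$ and $J_0,\ldots,J_k$ have settled. A string which enters later through some $l<k$ lies in $J_l$. A string which enters later through some $l\ge k$ extends $Y\restriction k$, and there is no such string if $J_k=\emptyset$. □

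**Theorem 3.4.** *There is a uniformly recursive class $\mathcal C\subseteq\mathit{TREE}$ such that for all oracles $A$:*
$$\mathcal C\in \mathit{WBC}[A]\iff A\text{ is not recursive.}$$

*Proof.* Let $E$ be the set of all $e$ such that $\varphi_e^K$ is total, $0,1$-valued and nonrecursive. This condition is $\Pi_2$ relative to $K$. So we can fix a $K'$-recursive enumeration of the complement of $E$.

We read each number $q$ as a triple $(n,s,D)$, where $D$ is a finite set. Call $q$ *true* if $D=E\cap\{0,\ldots,n\}$ and $s$ is the first stage by which all of $\{0,\ldots,n\}-E$ has been enumerated. For each $n$ exactly one such $q$ is true. Being true is a $\Pi_3$ property, since it is the conjunction of a $K'$-recursive condition and $D\subseteq E$.

By recursion on $q$ we compute an index $u(q)$ and a $K'$-program for a set $Y_q$. The class will be $\mathcal C=\{T_{u(q)}:q\in\omega\}$.

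Let $q=(n,s,D)$. For an arbitrary number $u$ put $H=\{\sigma:\langle u,\sigma\rangle\in W_n\}$. Call a string *large* if it has infinitely many extensions in $H$, and a *fork* if both its successors are large. With the oracle $K'$ compute $Y$ and $J_0,J_1,\ldots$ as follows:

> *If $H$ is finite, let $Y=0^\omega$ and let all $J_k$ be empty.*
>
> *Otherwise build $Y$ bit by bit, always passing to a large successor. At a fork choose the successor which is a prefix of $Y_r$ for fewer $r<q$, and the left one in case of a tie. Let $J_k$ consist of two incomparable members of $H$ which extend $Y\restriction k$, if there are such. If not, let $J_k$ consist of one member of $H$ which extends $Y\restriction k$.*

Let $S$ be the set given by Lemma 3.3(2), and put
$$S'=\{\sigma\in S:(\forall e\in D)(\exists x<|\sigma|)[\varphi^K_e(x)\downarrow\ne\sigma(x)]\},$$
$$U=\{\sigma\in H: H\text{ is finite}\}\cup(S'\mid q\text{ is true}).$$
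The set $U$ is $\Sigma_2$, uniformly in $u$. By the Recursion Theorem we effectively find $u=u(q)$ with $U_u=U$. Let $Y_q$ be the corresponding $Y$. Since $U_{u(q)}$ converges to $Y_q$, it omits some string, and $T_{u(q)}\in\mathit{TREE}$.

*Claim 1. If $q$ is true, then $H$ does not escape $U$.*

If $H$ is finite, then $H\subseteq U$. Otherwise $L=\bigcup_kJ_k$ is an infinite subset of $H\cap S$ which converges to $Y$. A member of $L$ is in $U$ unless it is a prefix of some $\varphi_e^K$ with $e\in D$. Each $\varphi_e^K\ne Y$ has only finitely many prefixes in $L$. So $H\cap U$ is infinite unless $Y=\varphi_e^K$ for some $e\in D$.

In that case $Y$ is nonrecursive. If some $J_k$ had only one element, the members of $H$ extending $Y\restriction k$ would form an r.e. chain with union $Y$, which is impossible. So every $J_k$ contains two incomparable strings of length at least $k$, and one of them is not a prefix of $Y$. Again $H\cap U$ is infinite.

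*Claim 2. A nonrecursive set $A$ is caught by $U_{u(q)}$ for only finitely many $q$.*

If $U_{u(q)}$ catches $A$, then $q$ is true, $H$ is infinite and $A=Y_q$.

Suppose first that $A=\varphi_e^K$ for some $e$. Then $e\in E$. For true $q=(n,s,D)$ with $n\ge e$ we have $e\in D$, so $S'$ contains no prefix of $A$. Only finitely many true $q$ have $n<e$.

Now suppose that $A\not\le_TK$ and that $U_{u(q)}$ catches $A$. The strings which are not large form a $K$-r.e. set. If only finitely many prefixes of $Y_q$ were forks, then $K$ could compute each later bit of $Y_q$ by waiting until one of the two successors turns out not to be large. So $Y_q$ passes through infinitely many forks. At each of them the number of $r<q$ for which $Y_r$ extends the current string is at least halved. Hence $Y_q\ne Y_r$ for all $r<q$, and no $U_{u(r)}$ with $r<q$ catches $A$. So $A$ is caught for at most one $q$. This proves Claim 2.

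Let $N$ be a recursive learner. Its sets $H_u$ from Lemma 3.2 have the form $\{\sigma:\langle u,\sigma\rangle\in W_n\}$ for some $n$. By Claim 1, $N$ fails on $T_{u(q)}$ for the true $q$ belonging to $n$.

Let $A$ be nonrecursive. By Claim 2, $P^A$ learns all but finitely many trees of $\mathcal C$. These trees are recognized by their first symbol $u$, and a correct program for each of them can be stored in a finite table. Hence $\mathcal C\in\mathit{WBC}[A]$. □

**Corollary 3.5.** *$\mathit{WBC}$ is properly contained in $\bigcap\{\mathit{WBC}[A]:A\text{ nonrecursive}\}$.*

The single machine $P$ learns $\mathcal C$ with every oracle except the countably many $Y_q$. So $\mathcal C$ is learned with probability 1 from any atomless source of random bits. In EX- and BC-learning of functions, by contrast, success with probability greater than $1/2$ from fair coin tosses already yields a deterministic learner [15].

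Next we show that the gap between synthesis and learning can have the same measure.

**Theorem 3.6.** *There is a class $\mathcal D\in\mathit{BranchOnl}\cap\mathit{Uni}$ whose spectrum consists exactly of the nonrecursive sets.*

*Proof.* Let $T\vee f$ be the tree with a copy of $T$ above the node $0$ and the single branch $f$ above the node $1$. With $\mathcal C$ from Theorem 3.4 put
$$\mathcal D=\{T\vee f: T\in\mathcal C,\ f\text{ recursive and }0,1\text{-valued}\}.$$
The branch $1f$ can be read from the data, and hence from a program of the tree. So $\mathcal D\in\mathit{BranchOnl}\cap\mathit{Uni}$. With a nonrecursive oracle one learns $\mathcal D$ by working above the node $0$.

Assume that a recursive $N$ learns $\mathcal D$, and let $T_u\in\mathcal C$. The guess $N((T_u\vee f)\restriction n)$ depends only on $u$ and $\rho=f\restriction n$; call it $h(u,\rho)$. Say that $\rho$ is a *stop* if there is no $\tau\succeq\rho$ with
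$$\varphi_{h(u,\tau)}(0)\downarrow=1\quad\text{and}\quad\varphi_{h(u,\tau)}(|\tau|+1)\downarrow .$$
A stop exists by the usual diagonalization against BC-learners [3]. Otherwise we could again and again extend the current string to such a $\tau$ and append a bit different from $\varphi_{h(u,\tau)}(|\tau|+1)$. This would give a recursive $f$ such that $N$ makes infinitely many incorrect guesses on $T_u\vee f$.

Being a stop is a $\Pi_1$ property, so the least stop $\rho$ can be found in the limit from $u$. None of the guesses $h(u,\rho0^s)$ computes the branch $1\rho0^\omega$. Hence almost all of them compute infinite branches above the node $0$. Deleting the first symbol of these branches gives a recursive learner for $\mathcal C$, a contradiction. □

## 4 Inference Degrees of Weak BC-style Learning

Every spectrum is closed upwards under the relation $\mathit{WBC}[A]\subseteq\mathit{WBC}[B]$. For $A\le_TK$ this inclusion holds iff $A\le_TB$ or $B$ is high [14, Theorem 7.10]. Beyond $K$ we need a new reducibility. It is modelled on the $\Sigma_1$-correct approximations of 1-generic sets [8], which are connected with the trivial degree of EX-learning [12, 17].

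**Definition 4.1.** Let $V_j$ be the set of all extensions of members of $U_j$. A set $A$ *misses* $V_j$ if no prefix of $A$ is in $V_j$. An infinite set $G$ of binary strings is a *$\Sigma_2$-correct approximation* of $A$ if $G\cap V_j$ is finite whenever $A$ misses $V_j$. We write $A\sqsubseteq B$ if $A$ has a $\Sigma_2$-correct approximation which is r.e. in $B$.

Such a set $G$ converges to $A$, because the strings incomparable with $A\restriction k$ form a set $V_j$ which $A$ misses.

**Lemma 4.2.**

1. *$A\le_TB$ implies $A\sqsubseteq B$, and $A\sqsubseteq B$ implies $A'\le_TB'$.*
2. *For $A\le_TK$: $A\sqsubseteq B\iff A\le_TB$.*
3. *For 2-generic $A$: $A\sqsubseteq B\iff A\le_TB'$.*
4. *$A\sqsubseteq B$ implies $\mathit{WBC}[A]\subseteq\mathit{WBC}[B]$.*

*Proof.* (1): For the first implication take the set of prefixes of $A$. For the second let $G$ witness $A\sqsubseteq B$ and let $V=\{\sigma:\varphi_e^\sigma(e)\downarrow\}$. Then $e\in A'$ iff some $\sigma\in V$ is a prefix of almost all members of $G$. Also $e\notin A'$ iff $G\cap V$ is finite. Both conditions are $\Sigma_2$ in $B$.

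(2): Let $G$ witness $A\sqsubseteq B$. The strings which are not prefixes of $A$ form a set $V_j$. So almost all members of $G$ are prefixes of $A$, and $A\le_TB$. The converse is in (1).

(3): Let $A=\lim_sA_s$ be a $B$-recursive approximation and let $G=\{A_s\restriction s:s\in\omega\}$. If $A$ misses $V_j$, then by genericity some prefix of $A$ has no extension in $V_j$. Almost all members of $G$ extend this prefix. The converse follows from (1).

(4): Let $\tau_0,\tau_1,\ldots$ be a $B$-recursive enumeration without repetitions of a $\Sigma_2$-correct approximation of $A$. A learner $M^A$ is simulated as follows:

> *In stage $s$ find the greatest $n_s\le s$ such that $M^{\tau_s0^\omega}(T\restriction n_s)$ asks no question beyond $\tau_s$, and output its result. If there is none, output $?$.*

Since the $\tau_s$ converge to $A$, the $n_s$ tend to infinity. Suppose that the guesses of $M^A$ on the recursive tree $T$ are correct from stage $n^*$ on. The strings $\sigma$ which occur in an error $(\sigma,n)$ with $n\ge n^*$ form a set $V_j$, and $A$ misses it. So almost all $\tau_s$ lie outside $V_j$, and almost all new guesses are correct. □

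For the converse of (4) we must extract a single approximation from a learner which may treat each $V_j$ differently. Fix a $K$-recursive enumeration of $K'$. Let $m(y)$ be the stage in which $y$ appears, and let $m(y)=0$ if $y\notin K'$. Then $m\le_TK'$, and every function majorizing $m$ computes $K'$ when joined with $K$.

**Lemma 4.3.** *Suppose that $B$ is not high. Let $Z$ be a set, and let $G_{j,y}$ be uniformly $B$-r.e. sets of binary strings such that for all $j,y$:*

1. *some member of $G_{j,y}$ extends $Z\restriction m(y)$;*
2. *almost all members of $G_{j,y}$ extend $Z\restriction j$;*
3. *if $Z$ misses $V_j$, then some prefix of $Z$ has no extension in $G_{j,y}\cap V_j$.*

*Then $Z\sqsubseteq B$.*

*Proof.* The sets
$$G_y=\{\sigma:(\forall j\le|\sigma|)[\sigma\text{ has an extension in }G_{j,y}]\}$$
are uniformly $B$-r.e., and $Z\restriction m(y)\in G_y$ by (1). If all of them were finite, $B'$ could compute from $y$ a bound on the lengths of the strings in $G_y$. This would majorize $m$ and give $K'\le_TB'$. So we can fix $y$ such that $G_y$ is infinite.

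For each $j$, every sufficiently long member of $G_y$ has an extension in $G_{j,y}$ which by (2) extends $Z\restriction j$. So $G_y$ converges to $Z$. Now let $Z$ miss $V_j$, and let $\nu$ be the prefix given by (3). Almost every $\sigma\in G_y$ extends $\nu$ and has an extension $\tau\in G_{j,y}$. Then $\tau\notin V_j$, and hence $\sigma\notin V_j$. Thus $G_y$ witnesses $Z\sqsubseteq B$. □

The next proof adapts the argument used for synthesis in [14, Theorems 4.8 and 4.9]. We write
$$\mathcal C_A=\{T_u:U_u\text{ does not catch }A\}.$$
By Lemma 3.2 this class is in $\mathit{WBC}[A]$.

**Lemma 4.4.** *If $B$ is not high and $\mathcal C_A\in\mathit{WBC}[B]$, then $A\le_TB'$.*

*Proof.* Let $N^B$ learn $\mathcal C_A$. For $i\in\{0,1\}$ let $L_{x,i}=\{\sigma:|\sigma|\le x\text{ or }\sigma(x)\ne i\}$. From $x,i,y$ compute $u$ with
$$U_u=(L_{x,i}\mid y\notin K')\cup\{\sigma\in L_{x,1-i}:y\in K'\}.$$
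Let $Q(x,i,y)$ say that in only finitely many stages the guess $h$ of $N^B$ on $T_u$ satisfies $\varphi_h(1)\downarrow=\langle\sigma\rangle$ with $\sigma\in L_{x,i}$. This predicate is r.e. in $B'$.

Suppose $A(x)=i$. For $y\notin K'$ we have $U_u=L_{x,i}$, so $T_u\in\mathcal C_A$ and $Q(x,i,y)$ holds. As $B$ is not high, the complement of $K'$ is not r.e. in $B'$. Therefore $Q(x,i,y)$ also holds for some $y\in K'$.

Suppose $A(x)\ne i$ and $y\in K'$. Then $U_u$ is the union of $L_{x,1-i}$ and a finite set, so again $T_u\in\mathcal C_A$. Almost all guesses name a string $\sigma$ with $\sigma(x)=1-i$, and $Q(x,i,y)$ fails.

Thus $A(x)=i\iff(\exists y\in K')\,Q(x,i,y)$. So the graph of $A$ is r.e. in $B'$. □

**Theorem 4.5.** *Let $A\le_TK'$ or $B'\le_TK'$. Then*
$$\mathit{WBC}[A]\subseteq\mathit{WBC}[B]\iff A\sqsubseteq B\text{ or }B\text{ is high.}$$

*Proof.* ($\Leftarrow$): By Lemma 4.2(4) and Fact 2.4(1).

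($\Rightarrow$): Suppose that $B$ is not high. By Lemma 4.4 we have $A\le_TK'$ in both cases. Let $H_u$ be the sets which Lemma 3.2 assigns to a $B$-learner of $\mathcal C_A$.

Given $j$ and $y$, the string $\nu=A\restriction(j+m(y))$ is computable with $K'$. Let $\nu_t$ be a $K$-recursive approximation to it, and put
$$S=\{\sigma:(\exists t\ge|\sigma|)[\nu_t\not\preceq\sigma]\}.$$
This set consists of all strings which do not extend $\nu$ and finitely many others. The statement that $A$ misses $V_j$ is $\Pi_3$. So from $j,y$ we can compute $u$ with
$$U_u=S\cup(V_j\mid A\text{ misses }V_j).$$
This set does not catch $A$. Hence $G_{j,y}=H_u$ escapes it. So some member of $G_{j,y}$ extends $\nu$, almost all of its members do, and $G_{j,y}\cap V_j$ is finite if $A$ misses $V_j$. Lemma 4.3 gives $A\sqsubseteq B$. □

In particular, the restriction $A\le_TK$ cannot be dropped from [14, Theorem 7.10]:

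**Corollary 4.6.** *There are Turing incomparable low$_2$ sets $A,B$ with $\mathit{WBC}[A]=\mathit{WBC}[B]$.*

*Proof.* Let $A\le_TK'$ be 2-generic, and let $B$ be the symmetric difference of $A$ and $K$. Then $B$ is also 2-generic and recursive in $K'$, so both sets are low$_2$. Each is recursive in the jump of the other, and Lemma 4.2(3,4) applies. If one of them computed the other, it would compute $K$, contrary to Fact 2.5(2). □

## 5 Spectra of Weak BC-style Learning

We now show that on the low$_2$ oracles every pattern which respects the inference degrees is realized. The main step is to defeat one learner while catching at most one oracle and sparing finitely many given ones.

**Lemma 5.1.** *Let $B$ be low$_2$ and let $H_u$ be uniformly $B$-r.e. sets of binary strings. Let $Z_1,\ldots,Z_k\le_TK'$, where $k\ge0$, be distinct sets with $Z_i\not\sqsubseteq B$. Then there is $u$ such that*

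1. *$H_u$ does not escape $U_u$;*
2. *$U_u$ catches at most one set, and such a set is recursive in $K'$ and different from $Z_1,\ldots,Z_k$.*

*Proof.* Since $B''\equiv_TK'$, the set $B$ is not high, and $K'$ decides all statements which are $\Sigma_2$ in $B$. Choose $\ell$ such that the strings $Z_i\restriction\ell$ are distinct. A *parameter* is a tuple $p=(p_1,\ldots,p_k)$ of pairs $p_i=(j_i,y_i)$. Let $O_p$ be the set of strings which extend one of
$$Z_i\restriction(\ell+j_i+m(y_i)),\qquad i=1,\ldots,k.$$
These $k$ strings can be computed from $p$ with $K'$.

*Step 1: a candidate for each parameter.* Given $p$ and a number $u$, we apply Lemma 3.3(2) to define $\Sigma_2$ sets $S_0,\ldots,S_k$. The set $S_0$ comes from the following $K'$-computation:

> *If $H_u$ is finite, let $Y=0^\omega$, $J_0=H_u$, and $J_n=\emptyset$ for $n>0$.*
>
> *If $H_u$ is infinite but $H_u-O_p$ is finite, let $Y=0^\omega$ and let all $J_n$ be empty.*
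>
> *Otherwise let $Y$ be the leftmost set all of whose prefixes have infinitely many extensions in $H_u-O_p$. Let $J_n$ consist of the least such extension of $Y\restriction n$.*

In the first two cases $S_0$ is finite. In the third it can catch only $Y$. This set is recursive in $K'$, and it differs from each $Z_i$ because some prefix of $Z_i$ has no extension outside $O_p$.

For $1\le i\le k$ take $Y=Z_i$ and the following sets $J_n$:

> *If $Z_i\restriction n$ is not in $V_{j_i}$ but has an extension in $H_u\cap V_{j_i}$, let $J_n$ consist of the least such extension. Otherwise let $J_n=\emptyset$.*

The oracle $K'$ decides these conditions, and $J_n=\emptyset$ implies $J_{n+1}=\emptyset$. Let $S_i$ be the intersection of $V_{j_i}$ with the set given by Lemma 3.3(2). It converges to $Z_i$. If $Z_i$ misses $V_{j_i}$, then $S_i$ contains no prefix of $Z_i$. If not, then some $J_n$ is empty and $S_i$ is finite. So $S_i$ catches no set at all.

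By the Recursion Theorem there is a recursive function $u(p)$ such that $U_{u(p)}=S_0\cup\dots\cup S_k$, where the $S_i$ are formed with $u=u(p)$. Every $u(p)$ satisfies (2).

Assume for a contradiction that $H(p):=H_{u(p)}$ escapes $U_{u(p)}$ for every $p$. Then for every $p$:

- (a) $H(p)$ is infinite, since otherwise $H(p)\subseteq S_0$.
- (b) $H(p)-O_p$ is finite, since otherwise $H(p)\cap S_0$ is infinite.
- (c) If $Z_i$ misses $V_{j_i}$, then some prefix of $Z_i$ has no extension in $H(p)\cap V_{j_i}$, since otherwise $H(p)\cap S_i$ is infinite.

*Step 2: selecting one of the $Z_i$.* Let $H^i(p)$ consist of the members of $H(p)$ which extend $Z_i\restriction\ell$. By (a) and (b), for every $p$ one of the sets $H^i(p)$ is infinite. For $k=0$ this is already a contradiction.

Call $i\in\{0,\ldots,k\}$ *good* if some $B'$-recursive function extends every tuple $(p_1,\ldots,p_i)$ to a parameter $p$ for which $H^{i+1}(p),\ldots,H^k(p)$ are finite. Then $k$ is good and $0$ is not. Let $i$ be the least good number, with function $c$.

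Finiteness of a $B$-r.e. set is r.e. in $B'$. Suppose that every tuple $(p_1,\ldots,p_{i-1})$ had a $p_i$ for which $H^i(c(p_1,\ldots,p_i))$ is finite. Then $B'$ could find one, and $i-1$ would be good. So we can fix $p_1,\ldots,p_{i-1}$ such that, with
$$p(j,y)=c(p_1,\ldots,p_{i-1},(j,y)),$$
the set $H^i(p(j,y))$ is infinite for all $j,y$.

*Step 3: approximating $Z_i$.* By the Limit Lemma $p(j,y)$ is the limit of $B$-recursive guesses $p(j,y,s)$. In stage $s$ enumerate into $G_{j,y}$ the strings which appear in $H^i(p(j,y,s))$ within $s$ steps. The sets $G_{j,y}$ are uniformly $B$-r.e., and $G_{j,y}$ is the union of $H^i(p(j,y))$ and a finite set.

So $G_{j,y}$ is infinite. By (b) and the choice of $\ell$, almost all its members extend $Z_i\restriction(\ell+j+m(y))$. This gives conditions (1) and (2) of Lemma 4.3. Condition (3) follows from (c), by taking the prefix longer than the finitely many additional strings. Hence $Z_i\sqsubseteq B$, contrary to the hypothesis. □

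**Theorem 5.2.** *For every set $\mathcal I$ of low$_2$ oracles the following are equivalent:*

1. *$\mathcal I=\mathit{Fail}(\mathcal C)$ for some $\mathcal C\subseteq\mathit{TREE}$.*
2. *If $B\in\mathcal I$ and $\mathit{WBC}[A]\subseteq\mathit{WBC}[B]$, then $A\in\mathcal I$.*
3. *If $B\in\mathcal I$ and $A\sqsubseteq B$, then $A\in\mathcal I$.*

*Moreover, there are two machines, independent of $\mathcal I$, such that $\mathcal C$ can be chosen to be learned by one of them with each oracle outside $\mathcal I$.*

*Proof.* (1) $\Rightarrow$ (2) is obvious, and (2) $\Rightarrow$ (3) follows from Lemma 4.2(4).

(3) $\Rightarrow$ (1): If $\mathcal I$ is empty, take $\mathcal C=\emptyset$. Otherwise list as $(N_n,B_n)$ all pairs of a learner and an oracle in the countable set $\mathcal I$. Let $\widehat A$ be the set obtained from $A$ by changing its first bit. By (3) and Lemma 4.2(1), $A\in\mathcal I$ iff $\widehat A\in\mathcal I$.

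We choose indices $u_n$ inductively, such that each $U_{u_n}$ catches at most one set and such a set is recursive in $K'$. In step $n$ let
$$\mathcal F_n=\{A\notin\mathcal I:\widehat A\text{ is caught by }U_{u_r}\text{ for some }r<n\}.$$
This is a finite collection of $K'$-recursive sets. By (3) none of them is $\sqsubseteq B_n$. Apply Lemma 5.1 to $B_n$, to the sets $H_u$ of the learner $N_n^{B_n}$ and to $\mathcal F_n$. Let $u_n$ be the resulting index, and put $\mathcal C=\{T_{u_n}:n\in\omega\}$. No $U_{u_n}$ contains all strings, so $\mathcal C\subseteq\mathit{TREE}$.

By Lemma 3.2, $N_n^{B_n}$ fails on $T_{u_n}$. Thus $\mathcal I\subseteq\mathit{Fail}(\mathcal C)$.

Let $A\notin\mathcal I$. Suppose that both $A$ and $\widehat A$ were caught. This would happen in two different steps $r<n$, and the set caught in step $n$ would belong to $\mathcal F_n$, which is impossible. So one of $A$ and $\widehat A$ is never caught, and $P^A$ or $P^{\widehat A}$ learns all of $\mathcal C$. □

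**Corollary 5.3.**

1. *A set of $K$-recursive oracles has the form $\mathit{Fail}(\mathcal C)$ iff it consists of low sets and is closed downwards under $\le_T$.*
2. *For $B\le_TK$: $\{A:A\not\le_TB\}$ is a spectrum iff $B$ is low.*
3. *There are continuum many co-countable spectra.*
4. *For each low$_2$ set $B$ a single class $\mathcal C$ witnesses all noninclusions: for every $A$, $\mathcal C\in\mathit{WBC}[A]$ iff $\mathit{WBC}[A]\not\subseteq\mathit{WBC}[B]$.*

*Proof.* (1): If $B$ is low and $A\sqsubseteq B$, then $A\le_TK$ and hence $A\le_TB$ by Lemma 4.2(1,2). So Theorem 5.2 applies to every downward closed set of low sets.

Conversely, $\mathit{Fail}(\mathcal C)$ is always closed downwards under $\le_T$. Suppose it contains a set $B\le_TK$ which is not low. Then $B'$ is r.e. in $K$ and strictly above $K$, so it computes a 2-generic set $G$. By Lemma 4.2(3,4), $G\in\mathit{Fail}(\mathcal C)$. But $G\not\le_TK$.

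(2) is a special case of (1).

(3): Take an infinite family of pairwise incomparable low sets, and apply (1) to the downward closures of its subfamilies.

(4): The set $\{A:\mathit{WBC}[A]\subseteq\mathit{WBC}[B]\}$ consists of low$_2$ oracles by Theorem 4.5 and Lemma 4.2(1). It satisfies condition (2) of Theorem 5.2. □

## 6 Generic Oracles and the Other Criteria

We finish with the three limitations announced in the introduction.

**Lemma 6.1.** *Let $\mathit{Crit}$ be a criterion from Definition 2.1. If $\{A:\mathcal C\in\mathit{Crit}[A]\}$ is nonmeager, then one machine succeeds on $\mathcal C$ for a comeager set of oracles.*

*Proof.* There are countably many machines, so one of them succeeds for a nonmeager set of oracles. This set is Borel, as $\mathcal C$ is countable. Hence it is comeager among the extensions of some string $\rho$. Let the machine work with $\rho A$ in place of $A$. □

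**Theorem 6.2.** *The non-low$_n$ sets form a spectrum iff $n\le2$.*

*Proof.* ($\Leftarrow$): By Lemma 4.2(1,2) the recursive, the low and the low$_2$ sets are each closed downwards under $\sqsubseteq$. Apply Theorem 5.2.

($\Rightarrow$): It suffices to show that every co-countable spectrum contains a low$_3$ set. Let $M$ learn $\mathcal C$ for a comeager set of oracles, and let $T\in\mathcal C$. The set
$$X=\{\sigma:M\text{ has no error }(\tau,t)\text{ on }T\text{ with }\tau\succeq\sigma\text{ and }t\ge|\sigma|\}$$
is $\Pi_2$. Suppose that some $\rho$ has no extension in $X$. Then, for each $l$, the oracles giving an incorrect guess after stage $l$ form an open set which is dense above $\rho$. So $M$ fails for a comeager set of extensions of $\rho$, which is impossible.

Thus every string has an extension in $X$. Every 3-generic set $G$ therefore has a prefix in $X$, and $M^G$ learns $T$. This holds for all $T\in\mathcal C$, and by Fact 2.5(1) the set $G$ can be chosen low$_3$. □

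The next proof uses the locking sequences of [2] and the amalgamation of programs from [3].

**Theorem 6.3.** *Let $\mathit{Crit}$ be one of $\mathit{BranchFin}$, $\mathit{BranchOnl}$, $\mathit{BranchEx}$, $\mathit{BranchBC}$, $\mathit{Uni}$ and $\mathit{TUni}$. If $\mathcal C\in\mathit{Crit}[A]$ for a nonmeager set of oracles $A$, then $\mathcal C\in\mathit{Crit}$.*

*Proof.* Let $M$ be given by Lemma 6.1 and let $T\in\mathcal C$. Every string extends to an oracle with which $M$ succeeds.

$\mathit{BranchFin}$, $\mathit{Uni}$, $\mathit{TUni}$: Search for a finite oracle string with which $M$ produces its first program, on the data of $T$ or on the given index of $T$. This program is correct, since the string extends to a successful oracle. For $\mathit{TUni}$ use Fact 2.4(3).

$\mathit{BranchOnl}$: Search for strings $\sigma_0\preceq\sigma_1\preceq\ldots$ such that $M$ with oracle $\sigma_k$ outputs at least $k$ symbols of a branch. Each search ends, and the symbols form a node of $T$, since each $\sigma_k$ extends to a successful oracle. So we enumerate an infinite branch. It is recursive because $T$ is.

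$\mathit{BranchEx}$: By the *guesses of a pair* $(\sigma,n)$ we mean the values $M^{\tau0^\omega}(T\restriction t)$ with $\tau\succeq\sigma$ and $t\ge n$. The successful oracles are covered by the countably many closed sets
$$\{A:(\forall t\ge n)[M^A(T\restriction t)=e]\}.$$
By Baire's Theorem one of them has nonempty interior. So there is a pair all of whose guesses are equal. This property is co-r.e. in $T$, so the least such pair can be found in the limit. Its guess is correct, since $\sigma$ extends to a successful oracle.

$\mathit{BranchBC}$: Use instead the closed sets of oracles for which all guesses from stage $n$ on compute a given recursive branch. We get a pair whose guesses compute pairwise compatible partial functions, where $?$ counts as nowhere defined. This property is again co-r.e. in $T$, and we find the least such pair in the limit. One of its guesses computes an infinite branch $\beta$, and therefore all of them compute restrictions of $\beta$. In each stage output a program which runs the guesses found so far for the current pair in parallel and returns the first value obtained. Almost all these programs compute $\beta$. □

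By Theorem 5.2 the nonrecursive sets form the spectrum of a class for which two machines suffice. This one bit of advice cannot be saved.

**Theorem 6.4.** *If a single machine $M$ learns $\mathcal C$ with every nonrecursive oracle $A\le_TK$, then $\mathcal C\in\mathit{WBC}$.*

*Proof.* For $T\in\mathcal C$ consider the following procedure with the oracles $K$ and $T$:

> *Let $\sigma_0$ be empty. Given $\sigma_j$, search for an error $(\sigma,n)$ of $M$ on $T$ with $\sigma\succeq\sigma_j$ and $n\ge j$. Put $\sigma_{j+1}=\sigma1$ if $\varphi_j(|\sigma|)\downarrow=0$, and $\sigma_{j+1}=\sigma0$ otherwise.*

If all searches ended, $A=\bigcup_j\sigma_j$ would be a nonrecursive set below $K$ with which $M$ fails on $T$. So there is a last string $\sigma_k$, and no error $(\sigma,n)$ has $\sigma\succeq\sigma_k$ and $n\ge k$. A recursive learner now works as follows:

> *In stage $s$ run the procedure for $s$ steps with $K_s$ in place of $K$. Stop earlier if it needs data beyond $T\restriction s$. Let $\tau_s$ be the last string produced, and output $M^{\tau_s0^\omega}(T\restriction s)$.*

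For large $s$ the simulation reproduces $\sigma_0,\ldots,\sigma_k$. It may go on to produce further strings by mistake, but all of them extend $\sigma_k$. Hence $\tau_s\succeq\sigma_k$ for almost all $s$, and almost all guesses are correct. □
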